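# THE CHEBYSHEV CENTER UNDER TWO COMPLEX QUADRATIC CONSTRAINTS: AN ELEMENTARY APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest ball containing a subset of $\mathbb{C}^n$ defined by two quadratic inequalities. The inequalities need not be convex, but they are assumed to be strictly feasible and to have a strictly convex nonnegative combination. Beck and Eldar proved that the center of this ball is determined by a convex program in two variables. Their argument rests on a strong duality theorem for nonconvex quadratic optimization. We give a short, self-contained proof of the same result, under the same assumptions, that uses no duality or separation theorem, no S-lemma, and no matrix rank reduction. Instead, we show directly that the set contains two antipodal points of the candidate ball. In particular, the Chebyshev radius of such a set is half its diameter.

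**Key words.** Chebyshev center, quadratic constraints, bounded error estimation, elementary proof

**AMS subject classifications.** 90C20, 90C26, 41A65

## 1. Introduction.

Suppose that a vector $\mathbf{z}\in\mathbb{F}^n$, where $\mathbb{F}$ is $\mathbb{R}$ or $\mathbb{C}$, is to be recovered from the data $\mathbf{b}=\mathbf{A}\mathbf{z}+\mathbf{w}$. If the only other information is a noise bound $\|\mathbf{w}\|^2\le\rho$ and a prior bound $\|\mathbf{L}\mathbf{z}\|^2\le\eta$, then $\mathbf{z}$ may be any member of the feasible parameter set

$$\mathrm{FPS}=\{\mathbf{z}\in\mathbb{F}^n:\|\mathbf{L}\mathbf{z}\|^2\le\eta,\ \|\mathbf{A}\mathbf{z}-\mathbf{b}\|^2\le\rho\}. \tag{1}$$

The estimate with the least worst-case error is the center of the smallest ball containing this set, known as its *Chebyshev center*.

Even evaluating the worst-case error of a given estimate is a nonconvex problem. Nevertheless, Beck and Eldar [2, Theorem 3.1] showed that when $\mathbb{F}=\mathbb{C}$, the Chebyshev center can be read off from the solution of a convex program in two variables. Their theorem covers any two quadratic constraints that are strictly feasible and have a strictly convex nonnegative combination. Our purpose is to give it a simpler proof.

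### 1.1. Earlier proofs and related ideas.

The proof in [2] replaces the worst-case error of each trial center by the value of a semidefinite program. It then eliminates variables using pseudoinverses and Schur complements of singular matrices. The replacement is justified by the strong duality theorem of [1], which builds on the complex S-lemma of Fradkov and Yakubovich [7].

Eldar, Beck, and Teboulle [3] obtain the estimator from a semidefinite relaxation that applies to any number of ellipsoids. For ellipsoidal constraints, Foucart and Liao [6, section 3] carry out the elimination by recentering and averaging over opposite displacements, and they also treat linear images of the set. Exactness over $\mathbb{C}$ still comes from the two-constraint S-lemma. We know of no earlier proof of the general theorem that avoids this lemma or an equivalent result.

The proof below borrows three ideas, although it invokes no result from the works cited.

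- A pair of antipodal feasible points certifies a Chebyshev center. Foucart and Liao use this certificate in [5, Lemma 5] and construct the pair when the constraints are given by orthogonal projectors. Foucart and Hengartner [4, Theorem 5] characterize exactness of the relaxed radius for two hyperellipsoids by an orthogonality condition. These two works are the closest to ours.
- Perturbing a matrix pencil and following an eigenvector of its least eigenvalue is the device behind Yuan's lemma [11]; see also the survey [10]. Our Steps 1 and 2 adapt it.
- Removing a real cross term by a change of phase is familiar from proofs of the Toeplitz–Hausdorff theorem [8] and from the rank-one decomposition of Huang and Zhang [9].

Our contribution is to show that these ideas produce the antipodal pair directly from any minimizer of the two-variable program. The saving comes from working only at the candidate center rather than at every trial center. There the two constraint gradients are linearly dependent over $\mathbb{R}$, so a single change of phase removes both linear terms.

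### 1.2. Paper layout and main results.

Section 2 sets up the two-variable program. Section 3 proves the Beck–Eldar theorem, together with the existence of the antipodal pair. Section 4 specializes the result to the set (1) and identifies the one step that fails over $\mathbb{R}$.

### 1.3. Notation.

We write $\mathbf{A}^*$ for the conjugate transpose, $\Re$ for the real part, and $\|\cdot\|$ for the Euclidean norm. For Hermitian matrices, $\succeq$ and $\succ$ are the semidefinite and definite orders, and $\lambda_{\min}$ is the least eigenvalue. The standard basis of $\mathbb{R}^2$ is $\mathbf{e}_1,\mathbf{e}_2$, and inequalities in $\mathbb{R}^2$ are componentwise.

## 2. Combinations of two quadratic functions: A review.

Let

$$f_i(\mathbf{z})=\mathbf{z}^*\mathbf{A}_i\mathbf{z}+2\Re(\mathbf{b}_i^*\mathbf{z})+c_i,\qquad i=1,2,$$

where $\mathbf{A}_i\in\mathbb{F}^{n\times n}$ is Hermitian, $\mathbf{b}_i\in\mathbb{F}^n$, and $c_i\in\mathbb{R}$. Put

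$$\Omega=\{\mathbf{z}\in\mathbb{F}^n:f_1(\mathbf{z})\le0,\ f_2(\mathbf{z})\le0\}.$$

For $\boldsymbol\alpha\in\mathbb{R}^2$ write $f_{\boldsymbol\alpha}=\alpha_1f_1+\alpha_2f_2$, and define $\mathbf{A}_{\boldsymbol\alpha}$, $\mathbf{b}_{\boldsymbol\alpha}$, and $c_{\boldsymbol\alpha}$ likewise. The two assumptions of [2] are

$$f_1(\tilde{\mathbf{z}})<0\ \text{ and }\ f_2(\tilde{\mathbf{z}})<0\quad\text{for some }\tilde{\mathbf{z}}\in\mathbb{F}^n, \tag{2}$$

$$\mathbf{A}_{\boldsymbol\gamma}\succ\mathbf{0}\quad\text{for some }\boldsymbol\gamma\ge\mathbf{0}. \tag{3}$$

Whenever $\mathbf{A}_{\boldsymbol\alpha}\succ\mathbf{0}$, completing the square gives

$$f_{\boldsymbol\alpha}(\mathbf{z})=(\mathbf{z}-\mathbf{z}_{\boldsymbol\alpha})^*\mathbf{A}_{\boldsymbol\alpha}(\mathbf{z}-\mathbf{z}_{\boldsymbol\alpha})-h(\boldsymbol\alpha), \tag{4}$$

where

$$\mathbf{z}_{\boldsymbol\alpha}=-\mathbf{A}_{\boldsymbol\alpha}^{-1}\mathbf{b}_{\boldsymbol\alpha},\qquad h(\boldsymbol\alpha)=-c_{\boldsymbol\alpha}+\mathbf{b}_{\boldsymbol\alpha}^*\mathbf{A}_{\boldsymbol\alpha}^{-1}\mathbf{b}_{\boldsymbol\alpha}.$$

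Note that $h(t\boldsymbol\alpha)=t\,h(\boldsymbol\alpha)$ for $t>0$. The two-variable program of Beck and Eldar is

$$\min\{h(\boldsymbol\alpha):\mathbf{A}_{\boldsymbol\alpha}\succeq\mathbf{I},\ \boldsymbol\alpha\ge\mathbf{0}\}. \tag{5}$$

Under (2) and (3), this program is convex and attains a positive minimum. Indeed, its feasible set is closed and convex, excludes $\mathbf{0}$, and contains a multiple of $\boldsymbol\gamma$. On this set $h$ is continuous, and by (4) it equals $\max_{\mathbf{z}}\{-f_{\boldsymbol\alpha}(\mathbf{z})\}$, a maximum of linear functions of $\boldsymbol\alpha$. Taking $\mathbf{z}=\tilde{\mathbf{z}}$ gives $h(\boldsymbol\alpha)\ge\alpha_1|f_1(\tilde{\mathbf{z}})|+\alpha_2|f_2(\tilde{\mathbf{z}})|$, so $h$ is positive there and has compact sublevel sets.

## 3. The Chebyshev center in the complex domain.

The problem to be solved is

$$\min_{\mathbf{y}\in\mathbb{F}^n}\ \max_{\mathbf{z}\in\Omega}\|\mathbf{z}-\mathbf{y}\|^2. \tag{6}$$

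The following is [2, Theorem 3.1], supplemented by the antipodal pair that our proof provides.

**THEOREM 3.1.** *Let $\mathbb{F}=\mathbb{C}$, assume (2) and (3), and let $\boldsymbol\alpha$ be any optimal solution of (5). Then*

$$\hat{\mathbf{z}}=-(\alpha_1\mathbf{A}_1+\alpha_2\mathbf{A}_2)^{-1}(\alpha_1\mathbf{b}_1+\alpha_2\mathbf{b}_2)$$

*is the unique solution of (6), and the optimal value of (6) is $h(\boldsymbol\alpha)$. Moreover, $\hat{\mathbf{z}}\pm\mathbf{v}\in\Omega$ for some $\mathbf{v}$ with $\|\mathbf{v}\|^2=h(\boldsymbol\alpha)$.*

*Proof.* Let $r=\sqrt{h(\boldsymbol\alpha)}$ and note that $\hat{\mathbf{z}}=\mathbf{z}_{\boldsymbol\alpha}$. By (4) and $\mathbf{A}_{\boldsymbol\alpha}\succeq\mathbf{I}$,

$$\|\mathbf{z}-\hat{\mathbf{z}}\|^2\le f_{\boldsymbol\alpha}(\mathbf{z})+r^2\le r^2\qquad\text{for all }\mathbf{z}\in\Omega. \tag{7}$$

It therefore suffices to find $\mathbf{v}$ with $\|\mathbf{v}\|=r$ and $\hat{\mathbf{z}}\pm\mathbf{v}\in\Omega$, since then every $\mathbf{y}$ satisfies

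$$\max_{\mathbf{z}\in\Omega}\|\mathbf{z}-\mathbf{y}\|^2\ge\tfrac12\|\hat{\mathbf{z}}+\mathbf{v}-\mathbf{y}\|^2+\tfrac12\|\hat{\mathbf{z}}-\mathbf{v}-\mathbf{y}\|^2=r^2+\|\hat{\mathbf{z}}-\mathbf{y}\|^2.$$

We look for $\mathbf{v}$ on the sphere

$$K=\{\mathbf{v}:\mathbf{A}_{\boldsymbol\alpha}\mathbf{v}=\mathbf{v},\ \|\mathbf{v}\|=r\}.$$

Setting $q_i(\mathbf{v})=f_i(\hat{\mathbf{z}})+\mathbf{v}^*\mathbf{A}_i\mathbf{v}$ and $\mathbf{g}_i=\mathbf{A}_i\hat{\mathbf{z}}+\mathbf{b}_i$, we have

$$f_i(\hat{\mathbf{z}}\pm\mathbf{v})=q_i(\mathbf{v})\pm2\Re(\mathbf{g}_i^*\mathbf{v}),\qquad i=1,2. \tag{8}$$

*Step 1. Each of the sets $K_i=\{\mathbf{v}\in K:q_i(\mathbf{v})\le0\}$ is nonempty.*

Let $\boldsymbol\beta=\boldsymbol\alpha+\varepsilon\mathbf{e}_i$, with $\varepsilon>0$ so small that $\lambda=\lambda_{\min}(\mathbf{A}_{\boldsymbol\beta})>0$, and let $\mathbf{v}_\varepsilon$ be a corresponding eigenvector of norm $r$. Since $\boldsymbol\beta/\lambda$ is feasible for (5), we have $h(\boldsymbol\beta)\ge\lambda r^2$. By (4) this says that $f_{\boldsymbol\beta}(\mathbf{z}_{\boldsymbol\beta})+\mathbf{v}_\varepsilon^*\mathbf{A}_{\boldsymbol\beta}\mathbf{v}_\varepsilon\le0$, that is,

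$$\big[f_{\boldsymbol\alpha}(\mathbf{z}_{\boldsymbol\beta})+\mathbf{v}_\varepsilon^*\mathbf{A}_{\boldsymbol\alpha}\mathbf{v}_\varepsilon\big]+\varepsilon\big[f_i(\mathbf{z}_{\boldsymbol\beta})+\mathbf{v}_\varepsilon^*\mathbf{A}_i\mathbf{v}_\varepsilon\big]\le0. \tag{9}$$

The first bracket is nonnegative, because $f_{\boldsymbol\alpha}\ge-r^2$ and $\mathbf{A}_{\boldsymbol\alpha}\succeq\mathbf{I}$. Hence the second is nonpositive.

Let $\varepsilon\to0$ along a sequence for which $\mathbf{v}_\varepsilon$ converges to some $\mathbf{v}$, necessarily of norm $r$. Since $\mathbf{z}_{\boldsymbol\beta}\to\hat{\mathbf{z}}$, the second bracket tends to $q_i(\mathbf{v})$, so $q_i(\mathbf{v})\le0$. In the limit, (9) becomes $\mathbf{v}^*(\mathbf{A}_{\boldsymbol\alpha}-\mathbf{I})\mathbf{v}\le0$. As $\mathbf{A}_{\boldsymbol\alpha}-\mathbf{I}\succeq\mathbf{0}$, this forces $\mathbf{A}_{\boldsymbol\alpha}\mathbf{v}=\mathbf{v}$. Thus $\mathbf{v}\in K_i$.

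*Step 2. The sets $K_1$ and $K_2$ intersect.*

For $\mathbf{v}\in K$,

$$\alpha_1q_1(\mathbf{v})+\alpha_2q_2(\mathbf{v})=f_{\boldsymbol\alpha}(\hat{\mathbf{z}})+r^2=0.$$

Since $\boldsymbol\alpha\ge\mathbf{0}$ and $\boldsymbol\alpha\ne\mathbf{0}$, the numbers $q_1(\mathbf{v})$ and $q_2(\mathbf{v})$ cannot both be positive. So the nonempty closed sets $K_1$ and $K_2$ cover $K$. Being a sphere in a nonzero complex subspace, $K$ is connected, and therefore they have a common point $\mathbf{v}$.

*Step 3. A change of phase removes the linear terms in (8).*

Relabeling if necessary, assume that $\alpha_2>0$. Multiplying $\mathbf{v}$ by a scalar of modulus one keeps it in $K_1\cap K_2$, so we may arrange that $\Re(\mathbf{g}_1^*\mathbf{v})=0$. Since

$$\alpha_1\mathbf{g}_1+\alpha_2\mathbf{g}_2=\mathbf{A}_{\boldsymbol\alpha}\hat{\mathbf{z}}+\mathbf{b}_{\boldsymbol\alpha}=\mathbf{0},$$

we also have $\Re(\mathbf{g}_2^*\mathbf{v})=0$. Now (8) gives $f_i(\hat{\mathbf{z}}\pm\mathbf{v})=q_i(\mathbf{v})\le0$ for $i=1,2$, as required. ∎

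The antipodal pair has the following geometric consequence.

**COROLLARY 3.2.** *If $\mathbb{F}=\mathbb{C}$ and (2) and (3) hold, then the radius of the smallest ball containing $\Omega$ is half the diameter of $\Omega$.*

*Proof.* That ball has radius $r$, and the points $\hat{\mathbf{z}}\pm\mathbf{v}\in\Omega$ are at distance $2r$. ∎

## 4. The relaxed Chebyshev center estimator.

### 4.1. The case $\mathbb{F}=\mathbb{C}$.

The set (1) corresponds to $f_1(\mathbf{z})=\|\mathbf{L}\mathbf{z}\|^2-\eta$ and $f_2(\mathbf{z})=\|\mathbf{A}\mathbf{z}-\mathbf{b}\|^2-\rho$. Suppose that some vector satisfies both constraints strictly and that the null spaces of $\mathbf{L}$ and $\mathbf{A}$ meet only at $\mathbf{0}$. Then (2) and (3) hold, and by Theorem 3.1 the Chebyshev center is

$$\hat{\mathbf{z}}=\alpha_2(\alpha_1\mathbf{L}^*\mathbf{L}+\alpha_2\mathbf{A}^*\mathbf{A})^{-1}\mathbf{A}^*\mathbf{b},$$

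where $\boldsymbol\alpha$ solves (5). This is the relaxed Chebyshev center estimator of [2]. The proof also explains why its worst-case error $r$ cannot be improved: two parameter vectors at distance $2r$ are both consistent with the data and the bounds.

### 4.2. The case $\mathbb{F}=\mathbb{R}$.

Under (2) and (3), the bound (7) and Step 1 hold over $\mathbb{R}$ without change. In particular $K$ is nonempty, so $\lambda_{\min}(\mathbf{A}_{\boldsymbol\alpha})=1$ over either field. This recovers [2, Theorem 3.3].

The conclusion of Step 2 also holds. A real sphere $K$ is disconnected only if $K=\{\pm\mathbf{v}\}$, and in that case $K_1=K_2=K$ by Step 1, because each $q_i$ is even.

Thus only Step 3 requires complex scalars, and it can indeed fail without them. Take $n=1$ and

$$f_1(z)=|z|^2-\Re z-2,\qquad f_2(z)=|z|^2+\Re z-2.$$

Then

$$h(\boldsymbol\alpha)=2(\alpha_1+\alpha_2)+\frac{(\alpha_1-\alpha_2)^2}{4(\alpha_1+\alpha_2)},$$

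so (5) is solved by $\boldsymbol\alpha=(\tfrac12,\tfrac12)$, with $\hat z=0$ and $r=\sqrt2$. Over $\mathbb{C}$ the antipodal pair is $\pm\mathrm{i}\sqrt2$. Over $\mathbb{R}$ we have $\Omega=[-1,1]$, and $r$ overestimates the radius.

## 5. Conclusion.

We proved the Beck–Eldar theorem for two complex quadratic constraints, under its original assumptions, without strong duality. Increasing one multiplier at a time yields, for each constraint, a displacement $\mathbf{v}$ for which that constraint holds on average over $\hat{\mathbf{z}}\pm\mathbf{v}$. Connectedness yields one displacement that serves both constraints. A change of phase then makes both points feasible, which shows that the enclosing ball is minimal.
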